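# Capacity of a Mobile Leader Serving a Large Planar Formation With Brownian Drift: A Guesswork Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—A leader with speed $v$ and communication radius $R$ supplies position fixes to $Q$ followers that hold stations in the plane by dead reckoning. The followers are single integrators with Brownian drift of covariance $\Sigma_i$, so the leader must find a follower before it can service it. We show that the load $\rho=\pi\sum_i\sqrt{\det\Sigma_i}/(Rv)$ has a sharp threshold at one. The results are asymptotic as $Q\to\infty$. They assume comparable noise levels, a minimum station spacing $\ell$ with $\ell/R\to\infty$ and $\ln(\ell/R)=o(\sqrt Q)$, and a tour of the stations of length $O(Q\ell)$. If $\rho<1$, the optimal mean-square estimation error is of order $R\ell$. If $\rho>1$, it is at least of order $\ell^2$. For identical isotropic followers on a regular ring or a square grid, and $\rho<1$, the optimum over all causal leader policies is $(1+o(1))\frac{R\ell}{\pi}\frac{\rho}{1-\rho}$. The lower bounds use the expected area needed to locate a follower as a potential function. The upper bound is attained by an explicit search controller.

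## I. Introduction

When only one agent in a multi-agent system (MAS) has an absolute position sensor, it can act as a *leader* that carries state information to the other agents, the *followers*. Zegers et al. [1] analyzed this scheme as a switched system. Xu et al. [2], [3] encoded the resulting *dwell-time conditions* in metric temporal logic and synthesized the leader's controller by mixed-integer programming.

The guarantees in [2], [3] hold if every optimization is feasible. They also require the leader to return while each follower's error is still smaller than the communication radius. This leaves open how many followers one leader can support and how accurately it can localize them. For digital channels, such questions are answered by *data-rate theorems* [4]. A mobile leader faces an additional feedback loop: a late service means a larger error, a larger error means a longer search, and a longer search delays all other services.

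Related theories treat parts of this loop. In polling [5], dynamic vehicle routing [6] and age-of-information patrolling [7], the server knows where to go. Optimal sampling of a Wiener process [8] involves no search. Limits of encounter-based information exchange among robots are studied in [9] through a kinetic description. Classical search theory [10], [11] concerns a single search, whose duration does not feed back into later searches.

We analyze the whole loop for planar single-integrator followers that hold separate stations. The bounded disturbances of [1]–[3] are replaced by Brownian drift. For large formations satisfying Assumptions 1 and 2 below, we prove that the answer is governed by the *load*

$$\rho\triangleq\frac{\pi}{Rv}\sum_{i=1}^Q\sqrt{\det\Sigma_i}.\tag{1}$$

For $\rho<1$, the root-mean-square error can be made negligible relative to the spacing. For $\rho>1$, no causal policy achieves this, even with all communication channels open. For identical followers on a regular ring or a square grid, we also determine the leading constant of the optimal error when $\rho<1$. It equals the error of a cyclic patrol that never has to search but moves at the reduced speed $v(1-\rho)$. By comparison, a patrol that keeps the errors below $R$ supports only a load of order $R/\ell$ (see Section V).

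The lower bounds use a continuous form of Massey's *guesswork* [12], the expected area inspected before a follower is found. Drift creates guesswork at rate at least $2\pi\sqrt{\det\Sigma_i}$, whatever shape earlier searches have given the follower's conditional distribution. The leader removes guesswork at rate at most about $2Rv$. The first fact follows from the Riesz rearrangement inequality. The closest earlier use of that inequality known to us is by Hajek, Mitzel and Yang [13], for paging a single randomly moving user. Peres and Sousi [14] used rearrangement for the detection of Brownian particles.

## II. Background and Problem Formulation

### A. Agent Dynamics

The leader's position $y_0(t)\in\mathbb R^2$ is a $v$-Lipschitz function of time. Follower $i\in\{1,\dots,Q\}$ has a station $p_i\in\mathbb R^2$ and the dynamics

$$dy_i=u_i\,dt+dw_i,\qquad y_i(0)=p_i.$$

The $w_i$ are independent Brownian motions with positive definite covariances $\Sigma_i$ per unit time. Define

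$$\sigma_i^2\triangleq\tfrac12\operatorname{tr}\Sigma_i,\qquad \nu_i\triangleq\sqrt{\det\Sigma_i}\le\sigma_i^2,\qquad \rho_i\triangleq\frac{\pi\nu_i}{Rv}.$$

Let $0=t_0^i<t_1^i<\cdots$ be the service times of follower $i$. As in [2], its observer satisfies $\dot{\hat y}_i=u_i$ and is reset to $y_i$ at each service. The estimation error is therefore

$$e_i(t)\triangleq y_i(t)-\hat y_i(t)=w_i(t)-w_i(t_s^i),\qquad t\in[t_s^i,t_{s+1}^i).$$

Let $\ell\triangleq\min_{i\ne j}\|p_i-p_j\|$, and fix a *minimum dwell time* $T_{\rm m}\in(0,\ell/v]$. After a service, the follower applies $u_i=(p_i-y_i(t_s^i))/T_{\rm m}$ for a time $T_{\rm m}$, and then applies $u_i=0$. Thus $y_i=p_i+e_i$ from time $t_s^i+T_{\rm m}$ until the next service. The followers make no other maneuvers.

### B. Sensing and Communication

The leader controls a switching signal $\zeta_i\in\{0,1\}$ for the channel of each follower. Any number of channels may be on at once. The next service of follower $i$ occurs at

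$$t_{s+1}^i\triangleq\inf\{t\ge t_s^i+T_{\rm m}:\ \zeta_i(t)=1,\ \|y_i(t)-y_0(t)\|\le R\}.$$

The leader knows all parameters. At a service it learns the identity and position of the follower, and it makes no other observations.

**Definition 1.** A *policy* is a measurable causal rule that determines $y_0$, including its initial value, and the signals $\zeta_i$ from the record of past services and an independent random seed.

Let $\mathcal F_t^i$ be generated by the seed, the entire paths $w_j$ for $j\ne i$, and $w_i$ up to time $t$. From any $\mathcal F^i$-stopping time $S$ until the next service of follower $i$, the leader follows an $\mathcal F^i_S$-measurable path. This path is obtained by running the policy as if follower $i$ never answered again. We call it the *plan* at time $S$.

### C. Problem Statement

Let $L\ge Q\ell$ be the length of a shortest closed tour of the stations. We consider a sequence of systems with $Q\to\infty$ and a fixed load $\rho>0$. All other parameters may depend on $Q$, except for a constant $\kappa\ge1$.

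**Assumption 1.** All eigenvalues of all the $\Sigma_i$ are within a factor $\kappa$ of one another, and $\ell/R\to\infty$.

**Assumption 2.** $L\le\kappa Q\ell$ and $\ln(\ell/R)=o(\sqrt Q)$.

Assumption 2 is used only for the upper bound. Assumption 1 and (1) give

$$\frac{\rho Rv}{\kappa\pi Q}\le\sigma_i^2\le\frac{\kappa\rho Rv}{\pi Q}.\tag{2}$$

**Problem 1.** Determine the infimum $\mathcal E^*$, over all policies, of

$$\mathcal E\triangleq\limsup_{T\to\infty}\mathcal E_T,\qquad \mathcal E_T\triangleq\frac1{QT}\sum_{i=1}^Q\mathbb E\int_0^T\|e_i(t)\|^2dt.$$

We write $|S|$ for the area of a set and $\|\cdot\|_{L^2}$ for the root-mean-square of a random variable. We use the standard fact that the $r$-neighborhood of a planar curve of length $d$ has area at most $2rd+\pi r^2$.

## III. Capacity and Error Analysis

This section gives lower bounds that hold for every policy. Lemma 2 bounds the time that the leader must spend near each station. Lemma 3 bounds the error that accumulates while it is away.

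### A. Guesswork

**Definition 2.** The *guesswork* of a finite Borel measure $\mu$ on $\mathbb R^2$ is

$$G(\mu)\triangleq\int_0^\infty g_\mu(a)\,da,\qquad g_\mu(a)\triangleq\inf\{\mu(S^c):|S|\le a\}.$$

**Lemma 1.** Let $\mu$ have mass $m$ and be supported in $\{\|x\|\le r\}$.

(i) If $\mu$ is a point mass or has a density, and $\gamma$ is the law $N(0,t\Sigma)$, then
$$G(\mu*\gamma)\ge G(\mu)+2\pi mt\sqrt{\det\Sigma}.$$

(ii) Let $K$ be a random compact set and $\xi$ a random vector. If $\mu'(S)\ge\mathbb E\,\mu\{x\notin K:x+\xi\in S\}$ for all Borel $S$, then $G(\mu')\ge G(\mu)-m\,\mathbb E|K|$.

(iii) $G(\mu)\le\pi r^2m$, and every finite measure $\eta$ satisfies
$$G(\mu+\eta)\le G(\mu)+\pi\int\max\{r^2,\|x\|^2\}\,d\eta.$$

*Proof.* (i) Guesswork is invariant under area-preserving affine maps, so we may take $\Sigma=\nu I$. Let $f$ be the density of $\mu$ and $f^*$ its symmetric decreasing rearrangement. Then $G(\mu)=\pi\int\|x\|^2f^*$. The Riesz inequality [15, Theorem 3.7] gives $\int_Sf*\gamma\le\int_{S^*}f^**\gamma$, where $S^*$ is the centered disc of area $|S|$. Hence

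$$g_{\mu*\gamma}(a)\ge\int_{\pi\|x\|^2>a}f^**\gamma.$$

Integrating over $a$ yields $G(\mu*\gamma)\ge\pi\int\|x\|^2(f^**\gamma)=G(\mu)+2\pi m\nu t$. For a point mass, $G(\mu)=0$ and $G(\mu*\gamma)=2\pi m\nu t$.

(ii) If $|S|\le a$, then
$$\mu'(S^c)\ge\mathbb E\,\mu\big((K\cup(S-\xi))^c\big)\ge\mathbb E\,g_\mu(a+|K|).$$
Take the infimum over $S$, integrate over $a$, and use $g_\mu\le m$.

(iii) For $a<\pi r^2$, we have $g_{\mu+\eta}(a)\le g_\mu(a)+\eta(\mathbb R^2)$. For $a\ge\pi r^2$, the centered disc gives $g_\mu(a)=0$ and $g_{\mu+\eta}(a)\le\eta\{\pi\|x\|^2>a\}$. Both claims follow by integration. ∎

### B. Bounds for One Follower

Fix a policy and a follower, drop the index $i$, and place the station at the origin. Choose $r,h>0$ with

$$\max\{R,\ vh,\ \sigma\sqrt h\}\le r<\ell/8,\tag{3}$$

and let $T$ be a multiple of $h$. The *zone* is the closed disc of radius $4r$ about the station. The *territory* is the open disc of radius $\ell/2$. Territories of different followers are disjoint.

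Let $\Theta$ and $\Theta'$ be the expected times in $[0,T]$ that the leader spends in the zone and in the territory, respectively. Let $J\triangleq\mathbb E\int_0^T\|e\|^2dt$. The generator $\mathcal L$ of $w$ satisfies

$$\mathcal L\|x\|^2=2\sigma^2,\qquad \mathcal L\|x\|^4=4\sigma^2\|x\|^2+4x^\top\Sigma x\le12\sigma^2\|x\|^2.\tag{4}$$

As in [8], we use fourth moments to relate errors at stopping times to integrated squared errors.

**Lemma 2.** Let $\bar R\triangleq R+3\sigma\sqrt h$ and $W\triangleq2\bar Rv+\pi\bar R^2/h+2\pi\nu$. Then

$$2\pi\nu T\le W\Theta+54\pi\sigma^2J/r^2+\pi r^2.\tag{5}$$

*Proof.* Condition on $\mathcal F_{t_s}$, on the event $t_s<T$. The plan $y$ is then deterministic. Define

$$X(t)\triangleq w(t)-w(t_s),\quad \tau\triangleq t_{s+1},\quad \tau_r\triangleq\inf\{t\ge t_s:\|X(t)\|=r\},\quad\tau'\triangleq\tau\wedge\tau_r.$$

The process $X$ is not reset at $\tau$. Let $J_s\triangleq\mathbb E\int_{t_s}^{\tau\wedge T}\|X\|^2dt$. Apply Itô's formula to $\|X\|^4$ up to $\tau'\wedge T$, and to $(\|X\|^2-r^2)^2$ from $\tau_r$ to $\tau\wedge T$ when $\tau_r\le\tau\wedge T$. By (4),

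$$\mathbb P(\tau_r\le\tau\wedge T)\le\frac{12\sigma^2J_s}{r^4},\qquad \mathbb E(\tau\wedge T-\tau'\wedge T)\le\frac{3J_s}{r^2}.\tag{6}$$

Divide $[t_s,T]$ at the multiples of $h$, writing $t_s=z_0<z_1<\dots<z_m=T$. Let $\mu_n$ be the law of $X(z_n)$ restricted to $\{\tau'>z_n\}$. It is supported in the disc of radius $r$, and it has a density for $n\ge1$. Let $\eta_n$ be the law of $X(z_{n+1})$ restricted to

$$E_n\triangleq\{z_n<\tau_r\le z_{n+1},\ \tau_r\le\tau\}.$$

The strong Markov property gives $\int\|x\|^2d\eta_n\le(r^2+2\sigma^2h)\mathbb P(E_n)$. By Lemma 1(iii) and (3),

$$G(\mu_{n+1})\ge G(\mu_{n+1}+\eta_n)-4\pi r^2\,\mathbb P(E_n).\tag{7}$$

The measure $\mu_{n+1}+\eta_n$ is the law of $X(z_{n+1})$ on $\{\tau'>z_n\}$, after removing the event

$$F_n\triangleq\{z_n<\tau\le z_{n+1},\ \tau<\tau_r\}.$$

Call block $n$ *far* if $\|y\|>r+R$ throughout $[z_n,z_{n+1}]$, and *near* otherwise. In a far block $F_n$ is empty, so Lemma 1(i) gives

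$$G(\mu_{n+1}+\eta_n)\ge G(\mu_n)+2\pi\nu(z_{n+1}-z_n)\,\mathbb P(\tau'>z_n).\tag{8}$$

In a near block, let $D$ be the maximum of $\|X(t)-X(z_n)\|$ over the block. Let $K$ be the closed $(R+D)$-neighborhood of $y([z_n,z_{n+1}])$. The event $F_n$ implies $X(z_n)\in K$. Doob's inequality gives $\mathbb ED^2\le8\sigma^2h$, and hence

$$\mathbb E|K|\le a_0\triangleq2\bar Rvh+\pi\bar R^2.$$

The increments of $X$ in the block are independent of the past. Lemma 1(ii) therefore gives

$$G(\mu_{n+1}+\eta_n)\ge G(\mu_n)-a_0\,\mathbb P(\tau'>z_n).\tag{9}$$

For $n=0$ the last term can be omitted, because $G(\mu_0)=0$.

Sum (7)–(9) over the blocks. Using (6) and $G(\mu_m)\le\pi r^2\mathbb P(\tau>T)$, we obtain

$$2\pi\nu\sum_{n\text{ far}}(z_{n+1}-z_n)\mathbb P(\tau'>z_n)\le a_0\sum_{\substack{n\ge1\\ n\text{ near}}}\mathbb P(\tau'>z_n)+\frac{48\pi\sigma^2J_s}{r^2}+\pi r^2\mathbb P(\tau>T).\tag{10}$$

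Now remove the conditioning and sum over $s$. The terms $J_s$ sum to $J$, and the probabilities $\mathbb P(t_s<T<t_{s+1})$ sum to at most one. The sum over near blocks counts distinct multiples of $h$ at which the actual leader is within $3r$ of the station. After each of these it stays in the zone for a time $h$, so this sum totals at most $\Theta/h$.

Finally, each interval $[t_s,\tau\wedge T]$ consists of three parts:

- time before $\tau'$ in far blocks, which is bounded through (10);
- time before $\tau'$ in near blocks, during which the leader is in the zone;
- time after $\tau'$, which is bounded by (6).

Adding the three parts gives

$$2\pi\nu T\le\frac{a_0}{h}\Theta+\frac{48\pi\sigma^2J}{r^2}+\pi r^2+2\pi\nu\Theta+\frac{6\pi\nu J}{r^2}.$$

Since $\nu\le\sigma^2$, this implies (5). ∎

An *absence* begins when the leader is outside the territory and no absence is in progress. It ends when the leader next reaches the zone, or at time $T$. Let $N$ be the expected number of absences that begin before $T$. Between the starts of two consecutive absences, the leader crosses the annulus around the zone twice. Thus

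$$(N-1)(\ell-8r)\le v(\Theta'-\Theta).\tag{11}$$

**Lemma 3.** If $0<\Lambda\le r^2/\sigma^2$, then

$$\Big(1+\frac{24\sigma^2\Lambda}{r^2}\Big)J\ge2\sigma^2\Lambda(T-\Theta')-\sigma^2\Lambda^2N.\tag{12}$$

*Proof.* Cut each absence into pieces at the services of the follower. Each piece starts at a stopping time $S$. Let $U\le T$ be the time at which the absence would end under the plan at $S$. Then $U$ is $\mathcal F_S$-measurable, and the piece ends at $U$ or at an earlier service. On the piece, define

$$\psi(t)\triangleq\min\{\Lambda,U-t\},\qquad V(t)\triangleq\psi(t)\|e(t)\|^2+\sigma^2(\Lambda-\psi(t))^2\ge0.$$

The drift of $V$ is $2\sigma^2\Lambda$ when $U-t>\Lambda$, and $2\sigma^2\Lambda-\|e\|^2$ when $U-t<\Lambda$. Consequently,

$$\mathbb E\int_{\rm piece}\big(2\sigma^2\Lambda-\|e\|^2\big)dt\le\mathbb EV_{\rm end},$$

where $V_{\rm end}$ is evaluated before any reset.

If the piece ends at $U$, then $V_{\rm end}=\sigma^2\Lambda^2$. This happens once per absence. If it ends at an earlier service, the leader is outside the zone, so $\|e\|\ge4r-R\ge r$. In that case

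$$V_{\rm end}\le\Lambda\|e\|^2+\sigma^2\Lambda^2\le2\Lambda\|e\|^4/r^2.$$

By (4), the expected sum of $\|e(t_s-)\|^4$ over all services up to $T$ is at most $12\sigma^2J$. The absences have expected total length at least $T-\Theta'$. Summing over the pieces proves (12). ∎

### C. Bounds for the Team

Take $h\triangleq(R/v)\min\{\sqrt Q,\sqrt{\ell/R}\}$. By (2), $\sigma_i^2h=o(R^2)$, and $W_i=(2+o(1))Rv$ uniformly in $i$. For large $Q$, condition (3) holds with either $r=\ell/10$ or $r=\ell^{3/4}R^{1/4}$.

Divide (5) by $2RvT$, sum over $i$, and use (2). This gives

$$\rho\le(1+o(1))\sum_i\frac{\Theta_i}{T}+\frac{27\kappa\rho\,\mathcal E_T}{r^2}+\frac{\pi Qr^2}{2RvT}.\tag{13}$$

The $o(1)$ terms in this section refer to $Q\to\infty$ and do not depend on the policy. For each $Q$, we first let $T\to\infty$.

**Theorem 1.** Under Assumption 1, if $\rho>1$, then

$$\mathcal E^*\ge\Big(1-\frac1\rho-o(1)\Big)\frac{\ell^2}{2700\,\kappa}.$$

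*Proof.* Take $r=\ell/10$. The zones are disjoint, so $\sum_i\Theta_i\le T$. Let $T\to\infty$ in (13). ∎

**Theorem 2.** Under Assumption 1, if $\rho<1$, then

$$\mathcal E^*\ge(1-o(1))\Big(\frac1Q\sum_i\sigma_i\Big)^2\frac{Q\ell}{v(1-\rho)}.$$

*Proof.* By (2), the right side is $O(R\ell)$. It therefore suffices to consider policies with $\mathcal E\le CR\ell$ for a fixed constant $C$. Take $r=\ell^{3/4}R^{1/4}$, so that $R\ell=o(r^2)$ and $r=o(\ell)$.

For large $T$, (13) gives $\sum_i\Theta_i/T\ge\rho-o(1)$. Since $\sum_i\Theta_i'\le T$, inequality (11) then gives

$$\sum_i\frac{N_i}{T}\le(1+o(1))\frac{v(1-\rho)}{\ell}.$$

Set

$$\lambda\triangleq\frac{\ell\sum_j\sigma_j}{v(1-\rho)},\qquad\Lambda_i\triangleq\frac\lambda{\sigma_i}.$$

By (2), $\sigma_i^2\Lambda_i=O(R\ell)=o(r^2)$, so Lemma 3 applies. Summing (12) over $i$ yields

$$(1+o(1))\,Q\mathcal E_T\ge2\lambda\Big(\sum_i\sigma_i-\max_i\sigma_i\Big)-\lambda^2\sum_i\frac{N_i}T\ge(1-o(1))\,\lambda\sum_i\sigma_i.$$

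This is the claimed bound. ∎

**Remark 1.** Theorem 1 does not say that the errors are unbounded. Once they are comparable to the spacing, one sweep can search for several followers. The threshold concerns whether the errors can be kept small relative to the spacing.

## IV. Controller Synthesis With Intermittent Communication and Search

We construct the controller from two searches. The first works for errors of every size. The second attains the optimal constant over a bounded range of sizes, and calls the first when it misses. In this section, $C$ denotes constants that may depend on $\kappa$, and $C_\delta,c_\delta>0$ may also depend on $\delta$.

### A. Searching for One Follower

The first search is Koopman's random search [10], applied to regions of doubling size.

**Lemma 4.** There is an absolute constant $c>0$ with the following property. For each $b\ge R$, there is a random $v$-Lipschitz path from the origin whose law depends only on $b$, $R$ and $v$. Let $X(t)=x+w(t)$ be independent of this path, with $\sigma^2\le cRv$. Then the time $Z$ needed to come within $R$ of $X$ along the path and return directly to the origin satisfies

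$$\mathbb EZ^2\le C\Big(\frac{b^2}{Rv}\Big)^2\Big(1+\frac{\|x\|^8}{b^8}\Big).$$

*Proof.* Let $b_j\triangleq2^jb$. Stage $j\ge0$ consists of $\lceil10b_j/R\rceil$ passes. In each pass, the leader draws an independent $U$ uniformly from $[-2b_j,2b_j]$. It uses exactly $5b_j/v$ time units to reach $(-b_j,U)$, and then crosses to $(b_j,U)$ at speed $v$. The stage lasts at most $77b_j^2/(Rv)$.

Condition on the path of $X$, and suppose that $\|X\|\le b_j$ throughout the stage. In each crossing there is a first time at which the leader and $X$ have the same first coordinate. This time does not depend on $U$. Each pass therefore makes contact with probability at least $R/(2b_j)$, and the stage misses with probability at most $e^{-5}<2^{-7}$.

Let $\alpha_jb_j$ be the norm of $X$ at the start of stage $j$. Let $\xi_jb_j$ be its maximal displacement during the stage, and put $\chi_j\triangleq\alpha_j+\xi_j$. Then $\alpha_{j+1}\le\chi_j/2$, and the miss probability given $X$ is at most $2^{-7}+\chi_j^8$. The variable $\xi_j$ is independent of the past, with $\mathbb E\xi_j^8\le Cc^4$. For small $c$,

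$$\mathbb E[\chi_j^8\mid\text{past}]\le2\alpha_j^8+2^{-8}.$$

Let $\Phi_j\triangleq1+2^8\alpha_j^8$ if there is no contact before stage $j$, and $\Phi_j\triangleq0$ otherwise. When $\Phi_j>0$,

$$\mathbb E[\Phi_{j+1}\mid\text{past}]\le2^{-7}+2\,\mathbb E[\chi_j^8\mid\text{past}]\le2^{-6}+4\alpha_j^8=\Phi_j/64.$$

Hence stage $j$ is needed with probability at most $64^{-j}\Phi_0$. If contact occurs in stage $j$, then $Z\le C4^jb^2/(Rv)$. Summing over $j$ proves the lemma. ∎

The second search inspects the most likely places first, as for a stationary target [11]. It uses a nested sweeping order to limit the chance that the follower drifts into ground already covered.

**Lemma 5.** Let $\delta\in(0,1)$. Suppose that the leader starts at a station, and that the follower's offset from the station is initially $N(0,t\Sigma)$ and then has the independent increments of $w$. Put $q^2\triangleq\nu t$ and $\varepsilon\triangleq\sigma^2/(Rv)$. If $\Sigma$ has condition number at most $\kappa$ and

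$$\varepsilon\ln^2(2+q/R)\le c_\delta,$$

then the leader can make contact and return to the station in a time $S$ satisfying

$$\mathbb ES\le(1+\delta)\frac{\pi q^2}{Rv}+C_\delta\frac Rv,\qquad\|S\|_{L^2}\le C_\delta\frac{q^2+R^2}{Rv}.$$

*Proof.* Let $X$ be the offset, continued without reset. Put $m\triangleq\lceil1/\delta\rceil$ and $d_j\triangleq2^{j+1}mR$. If $\delta q<d_0$, Lemma 4 with $b=R$ gives $\|S\|_{L^2}\le C_\delta R/v$. Otherwise, choose $n\ge0$ with $\delta q/2<d_n\le\delta q$.

*The path.* Define $\|x\|_*\triangleq\sqrt\nu\,\|\Sigma^{-1/2}x\|$. This norm is comparable to the Euclidean norm, and its ball of radius $a$ has area $\pi a^2$. The variable $\|X(0)\|_*^2$ is exponential with mean $2q^2$.

The *tiles* are the squares of a grid of side $d_n$ that meet $\{\|x\|_*\le q/\delta\}$. There are at most $C_\delta$ tiles, with total area at most $Cq^2/\delta^2$. The leader sweeps them at speed $v$, in increasing order of their $\|\cdot\|_*$-distance from the origin. Travel between tiles, and from and to the station, has total length at most $C_\delta q$.

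The sweep of a square starts and ends at its center. A square of side $d_j$ with $j\ge1$ is swept by sweeping its four quarters in turn. A square of side $d_0$ is divided into $m$ lanes of width $2R$, whose center lines are traversed in alternating directions. We call the quarters or lanes the *children* of the square.

The sweep lengths satisfy $\lambda_0\le d_0^2/(2R)+3d_0$ and $\lambda_j\le4\lambda_{j-1}+3d_j$. Therefore

$$\lambda_j\le(1+6\delta)\frac{d_j^2}{2R}.\tag{14}$$

If all tiles are swept without contact, the leader returns to the station and uses Lemma 4 with $b=q$.

*The miss probability.* Let $\mathcal B$ be the event that at least one of the following occurs:

- $\|X(0)\|_*>q/\delta$;
- $X$ touches the boundary of a tile before the last tile is finished;
- while some square is being swept, $X$ touches the boundary of one of its children.

Outside $\mathcal B$, the follower stays in its initial tile. During the sweep of that tile it stays in one child, and so on down to one lane. The leader makes contact when it traverses that lane, if not earlier.

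All sweep intervals are deterministic, and the density of $X$ never exceeds $1/(2\pi q^2)$. To touch a segment during an interval, $X$ must start the interval within its maximal displacement of that segment. By independence of increments and Doob's inequality, a segment of length at most $d$ is touched during an interval of length $u$ with probability at most

$$C(d\sigma\sqrt u+\sigma^2u)/q^2.\tag{15}$$

A square of side $d_j$ is swept in time $u\le4d_j^2/(Rv)$, so it contributes at most $C_\delta\sqrt\varepsilon\,d_j^2/q^2$. All squares of one size together contribute at most $C_\delta\sqrt\varepsilon$. The complete sweep lasts at most $C_\delta q^2/(Rv)$, so (15) gives the same bound for the tile boundaries. Since $n\le\log_2(q/R)$, a small enough $c_\delta$ gives

$$\mathbb P(\mathcal B)\le e^{-1/(2\delta^2)}+C_\delta(n+2)\sqrt\varepsilon\le C\delta^4.$$

*The duration.* Let $Z$ be the duration that the final random search would have if it were always performed. At its start, $X$ is a centered Gaussian vector with variance at most $Cq^2$, provided $c_\delta$ is small. Thus $\|Z\|_{L^2}\le Cq^2/(Rv)$.

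The tiles up to and including the follower's initial tile lie in the $\|\cdot\|_*$-ball of radius $\|X(0)\|_*+C\delta q$. By (14),

$$S\le(1+6\delta)\frac{\pi(\|X(0)\|_*+C\delta q)^2}{2Rv}+C_\delta\frac qv+\mathbf 1_{\mathcal B}\Big(\frac{Cq^2}{\delta^2Rv}+Z\Big).$$

This gives the $L^2$ bound. By the Cauchy–Schwarz inequality, it also gives

$$\mathbb ES\le(1+C\delta)\frac{\pi q^2}{Rv}+C_\delta\frac qv.$$

Finally, use $C_\delta q\le\delta q^2/R+C'_\delta R$, and replace $\delta$ by a sufficiently small multiple of itself. ∎

### B. The Leader's Controller

Number the stations along a shortest tour. Let $\sigma_{\max}\triangleq\max_i\sigma_i$ and $A^*\triangleq L^2/\sigma_{\max}^2$. The *age* of a follower is the time since its last service. Algorithm 1 services every follower exactly once per round. Its last step handles the rare rounds in which an age may be too large for Lemma 5.

**Algorithm 1** (parameter $\delta$). Start at $p_Q$ with all channels off. Whenever a follower is serviced, switch its channel off. Repeat the following round.

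1. For $i=1,\dots,Q$:
   - Move to $p_i$ at speed $v$. Let $A$ be the time since this step was completed for $p_i$ in the previous round.
   - If $A\le A^*$, switch channel $i$ on and run the search of Lemma 5, with $t$ equal to the follower's age.
   - If $A>A^*$, mark follower $i$ as *skipped*.
2. Let $H$ be the time since the previous round began. If any followers were skipped, switch their channels on. Follow the path of Lemma 4, centered at $p_Q$ with $b=\sigma_{\max}\sqrt H$, until all of them are serviced. Then return to $p_Q$.

In the first round, $A$ and $H$ are measured from time zero. Every round begins with a move of duration at least $\ell/v$, so the minimum dwell time has elapsed whenever a channel is switched on.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold, and fix $\delta\in(0,1)$ with $\rho'\triangleq(1+\delta)\rho<1$. For large $Q$, every round of Algorithm 1 ends almost surely. There is a number

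$$M=(1+o(1))\frac{L}{v(1-\rho')}$$

such that, uniformly in $i$ and $s$,

$$\big\|(t_{s+1}^i-t_s^i-M)^+\big\|_{L^2}=O(M/\sqrt Q),\tag{16}$$

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\|e_i\|^2dt\le(1+o(1))\,\sigma_i^2M.\tag{17}$$

*Proof.* A channel that is switched on stays on until a service. Hence, while channel $i$ is off, the leader's history does not depend on the increments of $w_i$ since the last service. Given that history, $e_i$ is a centered Gaussian vector with covariance equal to the age times $\Sigma_i$. The same holds at the moment the channel is switched on.

*Search times.* Index the arrivals in Step 1 by $n=1,2,\dots$. Let $i(n)$ be the station, $A_n$ the value of $A$, $S_n$ the search time, and $\mathcal H_n$ the leader's history at the arrival. Set $S_n=0$ for a skipped follower. Let $H_k$ be the value of $H$ in round $k$, and $Z_k$ the duration of Step 2. Quantities with nonpositive indices are zero.

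The age at arrival $n$ is at most $A_n$, so each search in Step 1 has $q\le L$. By (2) and Assumption 2,

$$\frac{\sigma_{\max}^2}{Rv}\ln^2(2+L/R)\to0.$$

Lemma 5 therefore applies. With $c_0\triangleq C_\delta R/v$, it gives

$$\mathbb E[S_n\mid\mathcal H_n]\le(1+\delta)\rho_{i(n)}A_n+c_0,\qquad\|S_n\|_{L^2}=O\big(\|A_n\|_{L^2}/Q+R/v\big).\tag{18}$$

If a follower is skipped in round $k$, then $H_k>A^*$, so $b\ge L$. All ages are at most $H_k$. Each skipped follower thus starts Step 2 at an offset $x$ from $p_Q$ with conditional moment $\mathbb E\|x\|^8\le Cb^8$. Bound the maximum of the squared search times by their sum. Lemma 4 and (2) give

$$\|Z_k\|_{L^2}\le C\sqrt Q\,\frac{\sigma_{\max}^2}{Rv}\|H_k\|_{L^2}=O\big(\|H_k\|_{L^2}/\sqrt Q\big).\tag{19}$$

*Cycle times.* For an arrival $n$ in round $k$, the construction gives

$$A_n\le\frac Lv+\sum_{j=n-Q}^{n-1}S_j+Z_{k-1},\qquad H_k\le A_{(k-1)Q}+A_{kQ}+S_{kQ}.\tag{20}$$

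Define

$$M\triangleq\frac{L/v+Qc_0}{1-\rho'},\qquad Y_n\triangleq(A_n-M)^+,\qquad\Delta_n\triangleq S_n-\mathbb E[S_n\mid\mathcal H_n].$$

Since $QR/L\le R/\ell\to0$, the number $M$ has the stated form. Equations (18) and (20) imply

$$Y_n\le(1+\delta)\sum_{j=n-Q}^{n-1}\rho_{i(j)}Y_j+\Big|\sum_{j=n-Q}^{n-1}\Delta_j\Big|+Z_{k-1}.\tag{21}$$

Suppose that $\|Y_j\|_{L^2}\le M$ for all $j<n$. Then $\|S_j\|_{L^2}=O(M/Q)$ for these $j$. The $\Delta_j$ are martingale differences, and hence are orthogonal. Together with (19) and (20), this shows that the last two terms of (21) have total $L^2$ norm at most $C_1M/\sqrt Q$. The constant $C_1$ depends only on $\delta$, $\rho$ and $\kappa$. Therefore

$$\|Y_n\|_{L^2}\le\rho'\max_{j<n}\|Y_j\|_{L^2}+\frac{C_1M}{\sqrt Q}.$$

For large $Q$, induction on $n$ now gives

$$\sup_n\|Y_n\|_{L^2}\le\frac{C_1M}{(1-\rho')\sqrt Q}\le M.\tag{22}$$

In particular, every round ends almost surely.

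*Service intervals.* Fix $i$, put $\tau_k\triangleq t_k^i-t_{k-1}^i$, and let $n$ be the arrival at $p_i$ in round $k$. If the follower is not skipped, then $\tau_k\le A_n+S_n$. If it is skipped, then $\tau_k\le H_k+Z_k$ and $H_k>A^*\ge4M$ for large $Q$. In that case (20) gives

$$H_k\le2(H_k-2M)\le2\big(Y_{(k-1)Q}+Y_{kQ}+S_{kQ}\big).$$

Combining the two cases with (18), (19) and (22) proves (16).

*Errors.* Each round lasts at least $L/v$, so at most $k_T\triangleq\lceil vT/L\rceil+2$ service intervals meet $[0,T]$. While the channel is off, the conditional mean of $\|e_i\|^2$ is $2\sigma_i^2$ times the age. Using $x^2\le Mx+x(x-M)^+$ for $x\ge0$, the expected integral over these times is at most

$$\sigma_i^2\Big(MT+\sum_{k\le k_T}\mathbb E\big[\tau_k(\tau_k-M)^+\big]\Big)=\sigma_i^2\Big(MT+k_T\,O(M^2/\sqrt Q)\Big).$$

In round $k$, the channel is on for at most $S_n+Z_k$ time units. By the Burkholder–Davis–Gundy inequality [16], the supremum of $\|e_i\|^4$ over the $k$th service interval has mean at most $C\sigma_i^4\mathbb E\tau_k^2$. The time with the channel on therefore contributes at most

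$$C\sigma_i^2\|\tau_k\|_{L^2}\|S_n+Z_k\|_{L^2}=O(\sigma_i^2M^2/\sqrt Q)$$

per round. Since $vM/L=O(1)$, dividing by $T$ proves (17). ∎

**Remark 2.** By (16), for each fixed $\beta>0$, a service interval exceeds $(1+\beta)M$ with probability $O(1/Q)$. This is a probabilistic counterpart of the maximum dwell-time specification in [2]. Here the dwell time is set by the tour length and the load.

Combining the bounds gives our answer to Problem 1.

**Theorem 4.** Suppose that Assumptions 1 and 2 hold.

(a) If $\rho>1$, then $\liminf_{Q\to\infty}\mathcal E^*/\ell^2>0$.

(b) If $\rho<1$, then

$$(1-o(1))\Big(\frac1Q\sum_i\sigma_i\Big)^2\frac{Q\ell}{v(1-\rho)}\le\mathcal E^*\le(1+o(1))\Big(\frac1Q\sum_i\sigma_i^2\Big)\frac{L}{v(1-\rho)}.$$

In particular, $\mathcal E^*$ is of order $R\ell$, and $\mathcal E^*/\ell^2\to0$.

(c) If $\rho<1$, all $\sigma_i$ equal $\sigma$, and $L=(1+o(1))Q\ell$, then

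$$\mathcal E^*=(1+o(1))\frac{\sigma^2L}{v(1-\rho)}.$$

If in addition $\Sigma_i=\sigma^2I$ for every $i$, this reads

$$\mathcal E^*=(1+o(1))\,\frac{R\ell}{\pi}\cdot\frac{\rho}{1-\rho}.\tag{23}$$

*Proof.* Part (a) is Theorem 1. The lower bound in (b) is Theorem 2. The upper bound follows from Theorem 3, because $\delta$ can be arbitrarily small. The order $R\ell$ follows from (2) and $L\le\kappa Q\ell$. Under the conditions of (c), the two bounds agree. In the isotropic case, (1) gives $Q\sigma^2=\rho Rv/\pi$, which yields (23). ∎

## V. Example

Regular rings and square grids have tours of length $(1+o(1))Q\ell$, so Theorem 4(c) applies to them. Consider identical isotropic followers on a grid. The threshold $\rho=1$ corresponds to

$$Q=\frac{Rv}{\pi\sigma^2},$$

which does not depend on the spacing.

For comparison, suppose that the leader tours the estimated positions without searching. The analogue of the maximum dwell-time condition in [1]–[3] is that the root-mean-square error at each return is at most $R$. This requires $2\sigma^2Q\ell/v\le R^2$, or equivalently $\rho\le\pi R/(2\ell)$. Allowing errors of order $\sqrt{R\ell}$ and searching for the followers thus increases the number that can be supported by a factor of order $\ell/R$.

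As a numerical illustration, take $R=5$ m, $v=10$ m/s, $\sigma^2=0.01$ m²/s and $\ell=500$ m. The dwell-time requirement allows 25 followers, whereas $\rho=1$ corresponds to about 1590. A $28\times28$ grid has $\rho\approx0.49$, and (23) gives a root-mean-square error of about 28 m. These numbers evaluate the leading terms only. We have not bounded the $o(1)$ terms at this size.

## VI. Conclusion

We determined the load at which one mobile leader can no longer keep the errors of a large, widely spaced planar formation small relative to its spacing, for single-integrator followers with Brownian drift. Below this threshold, we found the order of the optimal error under Assumptions 1 and 2. We also found its leading constant for identical followers whose tour has length $(1+o(1))Q\ell$. In that case, a cyclic patrol with nested searches is asymptotically optimal among all causal leader policies as $\delta\to0$.

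The leading constant for irregular formations remains open, as does the behavior at $\rho=1$. The condition $\ln(\ell/R)=o(\sqrt Q)$ enters because the proof of Lemma 5 allows an escape probability of order $Q^{-1/2}$ at each spatial scale. We do not know whether the threshold stays at one for larger spacings.
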